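\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\Erl}{\mathrm{Erl}}

\begin{document}

\title[Loss probabilities in $M/GI/m/n$ systems]{Loss Probabilities in
$M/GI/m/n$ Queueing Systems: Uniform Factorization and Estimation in
Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stationary loss probability $p$ of the $M/GI/m/n$ queue
with $m$ servers and $n\ge1$ waiting places. Let $B$ be Erlang's loss
probability, and let $q$ be the probability that the arrival process
minus $m$ independent stationary renewal processes of services reaches
$n$ before $-1$. For all $m$, $n$ and loads, and every positive service
time with finite mean, we prove
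\[
Bq\le p\le 900\,n^4\log\Big(\frac{e}{Bq}\Big)\,Bq .
\]
If the service time has a finite moment of a fixed order greater than
one, we also give a randomized algorithm that finds $p$ with relative
error $\varepsilon$, however small $p$ is. In the real-number model its
expected running time is polynomial in $m$, $n$, $1/\varepsilon$, the
reciprocal of the load and the normalized moment.
\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent
Erlang's formula gives the loss probability of a many-server system with
Poisson input and no waiting room, and Sevastyanov \cite{Sev} showed that
it holds for every service time distribution. Once waiting places are
added, the answer depends on the whole distribution, and a Markov
description requires $m$ residual service times. Designers then rely on
approximations such as those of Tijms \cite{Tijms} and Whitt
\cite{Whitt}, or on simulation, whose cost grows as the loss probability
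decreases.

We consider the $M/GI/m/n$ queue with $m\ge1$ servers, $n\ge1$ waiting
places and service in order of arrival. Arrivals have rate $\lambda$. A
service time $S>0$ has distribution function $F$, and time is scaled so
that $\EE S=1$. The load is $\varrho=\lambda/m$, and $p$ is the stationary
loss probability. Put
\[
F_e(x)=\int_0^x(1-F(u))\,du,\qquad
\nu_j=e^{-\lambda}\frac{\lambda^j}{j!},\qquad
B=\frac{\nu_m}{\nu_0+\dots+\nu_m}.
\]
Let $A$ be a Poisson process of rate $\lambda$. Let $N_1,\dots,N_m$ be
stationary renewal processes, with first interval distributed as $F_e$
and the others as $F$. All these processes are independent. Set
\begin{gather*}
D=N_1+\dots+N_m,\qquad G=A-D,\\
q=\PP\{G\text{ reaches }n\text{ before }-1\},\qquad
w=\sup_{t>0}\PP\{G(t)\ge n\}.
\end{gather*}

Our starting point is the analysis of the $GI/M/m/n$ queue by Abramov
\cite{Abr} (see also Choi et al.\ \cite{Choi}). For $\varrho<1$ and
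$n\to\infty$, he represents the loss probability asymptotically as a
product. One factor accounts for filling the servers and does not depend
on $n$. The other accounts for filling the waiting room while the servers
stay busy. That argument needs exponential service times. We ask whether
such a product describes general service times, with $m$ as well as $n$
allowed to be large, and whether it leads to a way of computing $p$.

For fixed $m$, large-buffer asymptotics are known for models with
quasi-birth-and-death structure (Miyazawa et al.\ \cite{MSY}). Tails of
the queue with unlimited waiting room are studied by Sadowsky and
Szpankowski \cite{SS} and by Foss and Korshunov \cite{FK}. For growing
$m$, Puhalskii \cite{Puh} treats moderate deviations, while Li and
Goldberg \cite{LG} and Hong \cite{Hong} bound the mean queue length
uniformly in $m$.

The closest earlier result is due to Gamarnik and Goldberg
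\cite[Theorems 3 and 4]{GG}. For the stationary number $Q$ of waiting
customers in the $M/GI/m$ queue with unlimited waiting room, it states
that
\begin{equation}\label{gg}
w\sum_{j\ge m}\nu_j\le\PP\{Q\ge n\}\le\PP\Big\{\sup_{t\ge0}G(t)\ge n\Big\}.
\end{equation}
The upper bound has no factor for filling the servers. At a fixed load
below one, the ratio of the two bounds is therefore exponentially large
in $m$. Asymptotically efficient simulation methods were given by
Sadowsky \cite{Sad} for fixed $m$ and light tails, and by Blanchet and
Lam \cite{BL} for growing $m$ and no waiting room.

The present paper adds two results.

\smallskip
$\bullet$ For every $F$, the loss probability agrees with $Bq$, and with
$Bw$, up to a factor polynomial in $n$ and $\log(e/(Bq))$. The constants
are absolute. Thus, for losses, an expression of the type on the left of
\eqref{gg} is correct in all regimes up to this factor.

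\smallskip
$\bullet$ Under a moment condition of any order greater than one, $p$ can
be estimated with prescribed relative error in time polynomial in both
$m$ and $n$. Heavy-tailed and lattice distributions are allowed. We know
of no earlier method with such a guarantee.

\smallskip
Section 2 explains the idea and Section 3 states the results. Section 4
derives comparison relations. Theorem \ref{t1} is proved in Sections 5
and 6, and Theorem \ref{t2} in Section 7. Section 8 gives examples. The
Appendix lists the standard facts (A1)--(A4) that we use.

\section{\bf Heuristic considerations}
\noindent
Until a customer has to wait, the queue behaves as Erlang's system. In
that system an arrival finds all servers busy with probability $B$, and
the residual service times are then independent with distribution $F_e$.
From such a state the number waiting moves as $G$ until a server becomes
idle. This suggests $p\approx Bq$.

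The difficulty lies in the earlier periods of congestion. They shift
service intervals, and so could make dangerous configurations of residual
times much more likely than in Erlang's system. One cannot simply wait
for this effect to disappear. The relaxation time has no bound uniform in
$F$, and the error must be small compared with $p$.

We use the following observation. With $n$ waiting places, service starts
lag behind arrivals by at most $n$ customers. If service times are shifted
by $n$ positions, the queue is dominated by an infinite-server system
together with $n$ additional customers whose service times are fresh.
These customers can be postponed and scattered over an interval that
contains many more than $n^2$ arrivals. There they change the law of the
Poisson input by a factor close to one, outside a negligible event. This
gives relative error bounds without any estimate of the relaxation time.

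\section{\bf Statement of the main results}
\noindent
Write $\Lambda=\log(e/(Bq))$, so that $\Lambda\ge1$.

\begin{thm}\label{t1}
For all $m,n\ge1$, all $\lambda>0$ and every distribution $F$ on
$(0,\infty)$ with mean one,
\begin{gather}
Bq\le p\le\min(B,q),\label{r1}\\
p\le900\,n^4\Lambda\,Bq,\label{r2}\\
\frac{w}{5(n+1)^2}\le q\le72\,n^3\log^2(4/q)\,w.\label{r3}
\end{gather}
In particular, $\log p=\log B+\log w+O(\log(2n\Lambda))$ with an absolute
constant.
\end{thm}

The main assertion is \eqref{r2}. A factor growing at least linearly in
$n$ is necessary there (Section 8). We do not claim that the power $4$ is
optimal.

In the next theorem one step is an arithmetic operation on real numbers,
a comparison, a rounding, an evaluation of $\exp$ or $\log$, the drawing
of a uniform random number, or an evaluation of $F$, $F_e$ or their
quantile functions.

\begin{thm}\label{t2}
Fix $\gamma>0$. There is a randomized algorithm which, given $m,n\ge1$,
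$\lambda>0$, $\varepsilon\in(0,1)$ and a finite $M\ge\EE S^{1+\gamma}$,
returns $\widehat p$ such that
\[
\PP\{|\widehat p-p|\le\varepsilon p\}\ge3/4 .
\]
Its expected number of steps is bounded by a polynomial in $m$, $n$,
$1/\varrho$, $1/\varepsilon$ and $M$. The polynomial depends only on
$\gamma$.
\end{thm}

The median of repeated runs has any desired confidence level. The degree
obtained in the proof is large, and we have not tried to reduce it.

\section{\bf Derivation of comparison relations for the number of losses}
\noindent
A state is a pair $(R,k)$, where $R$ is the collection of residual service
times and $k$ is the number waiting. Let $L_t(R,k)$ be the expected number
of losses in $(0,t]$ from this state. We write $L_t(\eq,k)$ when $R$
consists of $m$ independent variables with distribution $F_e$. We write
$L_t(\Erl)$ when $k=0$ and $R$ has the stationary law of Erlang's system
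(A1). For any initial law, $L_t/t\to\lambda p$ by (A4).

We begin with a sample path comparison of the kind used by Sonderman
\cite{Son}. Fix an ordered list of arrivals, numbers $s_1,s_2,\dots$, and
a set of initial customers with prescribed departure times. A
\emph{schedule} admits a subsequence of the arrivals. Its $j$th customer
is admitted at $e_j$, starts service at $b_j\ge e_j$ and departs at
$d_j=b_j+s_j$. The \emph{predecessors} of $j$ are the initial customers
and customers $1,\dots,j-1$. The schedule is \emph{feasible} if, for each
$j$, fewer than $m+n$ predecessors depart after $e_j$ and fewer than $m$
depart after $b_j$. The queue is the feasible schedule that chooses each
$e_j$ and $b_j$ as early as possible.

\begin{lem}\label{l1}
By any time, the queue has admitted at least as many customers as any
feasible schedule.
\end{lem}

\begin{proof}
Mark the other schedule by primes. Suppose that the queue admits customer
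$j-1$ no later in the list, and that $d_i\le d_i'$ for $i<j$. At every time
the queue then has no more predecessors of $j$ still to depart than the
other schedule has. So it admits customer $j$ no later in the list. It
also has $b_j\le b_j'$, and hence $d_j\le d_j'$.
\end{proof}

For any state $(R\cup R',k)$ and any $x\ge0$ bounding the elements of
$R'$, we obtain
\begin{equation}\label{mono}
L_t(R,0)\le L_t(R\cup R',k)\le L_t(R,0)+\lambda x+k .
\end{equation}
Indeed, the treatment of new arrivals by the queue started from
$(R\cup R',k)$ is feasible for the initial set $R$. This gives the first
inequality. For the second, regard the $k$ waiting customers as arrivals
at time $0$. Reject them and all arrivals in $(0,x]$, and then act as a
queue started at time $x$ from $(R,0)$. This is feasible for the initial
set $R\cup R'$.

Next consider the \emph{saturated} system, the finite-buffer version of
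the system in \cite{GG}. A server that finds nobody waiting starts a
fictitious service with distribution $F$. From the initial state
$(\eq,k)$, completions form the process $D$. The number waiting, $Q^*$,
follows the jumps of $G$, except that upward jumps at $n$ (losses) and
downward jumps at $0$ (fictitious starts) are suppressed. Almost surely
all jumps of $G$ have size one.

Whether a service is real or fictitious is decided before its length is
drawn. Hence the successive real service times are independent with
distribution $F$, and independent of $A$ and of the initial state. Use
them as $s_1,s_2,\dots$ for the ordinary queue, counting the $k$ waiting
customers as arrivals at time $0$. By Lemma \ref{l1},
\begin{equation}\label{sat}
\text{losses of the queue in }(0,t]\ \le\
\text{losses of the saturated system in }(0,t].
\end{equation}

Let $q_t$ be the probability that $G$ reaches $n$ before $-1$ and by time
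$t$. Then $q_t\uparrow q$.

\begin{lem}\label{l2}
If $Q^*(0)=0$, then $\PP\{Q^*(t)=n\}=q_t$. Moreover,
\begin{equation}\label{Leq}
L_t(\eq,0)\le\lambda tq,\qquad L_t(\eq,1)\le(1+\lambda t)q .
\end{equation}
\end{lem}

\begin{proof}
The first claim is the duality of reflecting and absorbing barriers
\cite{Sieg}. For $1\le j\le n$, we have $Q^*\ge j$ after a jump $\zeta$ of
$G$ exactly when $Q^*\ge j-\zeta$ before it. Apply this backwards from
time $t$, starting with $j=n$. It follows that $Q^*(t)=n$ exactly when the
sums of the jumps in $(0,t]$, taken in reverse order, reach $n$ before
$-1$. The increments of $G$ are reversible in law, which proves the claim.

The saturated system started from $0$ thus has mean loss
$\lambda\int_0^tq_s\,ds\le\lambda tq$. The one started from $1$ merges with
it when $G$ reaches $n$ or $-1$, with one additional loss in the first
case only. Now use \eqref{sat}.
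\end{proof}

The following is a perturbation identity of the type used in Markov reward
comparisons \cite{vD}.

\begin{lem}\label{l3}
$\displaystyle L_t(\Erl)=\lambda B\int_0^t[L_s(\eq,1)-L_s(\eq,0)]\,ds$.
\end{lem}

\begin{proof}
Let system $j$ start from $\Erl$ and discard the first $j$ arrivals that
find all servers busy, without counting them as losses. Otherwise it
follows the ordinary rules. Its mean loss in $(0,t]$ is $L_t(\Erl)$ for
$j=0$ and tends to zero as $j\to\infty$.

Systems $j-1$ and $j$ coincide with the stationary Erlang system until its
$j$th blocked arrival, at time $\tau_j$ say. They then continue as
ordinary queues from $(R(\tau_j),1)$ and $(R(\tau_j),0)$. Telescoping gives
\[
L_t(\Erl)=\EE\sum_{\tau_j\le t}
\big[L_{t-\tau_j}(R(\tau_j),1)-L_{t-\tau_j}(R(\tau_j),0)\big].
\]
Since arrivals are Poisson, (A1) shows that blocked arrivals have
intensity $\lambda B$ and see $m$ independent residual times with
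distribution $F_e$.
\end{proof}

\section{\bf The proof of \eqref{r1} and \eqref{r3}}
\noindent
Erlang's system is a feasible schedule, so $p\le B$. By \eqref{Leq},
$p\le q$.

Run the queues from $(\eq,1)$ and $(\eq,0)$ with common arrivals and
completions until $G$ reaches $n$ or $-1$. If it reaches $n$, the first
queue loses one customer and the two states become equal. If it reaches
$-1$, the states become $(R\cup\{S\},0)$ and $(R,0)$ for some $R$. By
\eqref{mono}, therefore, $L_s(\eq,1)-L_s(\eq,0)\ge q_s$. Lemma \ref{l3} now
gives $p\ge Bq$, and \eqref{r1} is proved.

By (A3), a Poisson variable with mean $j^2$ belongs to a given set of $j$
integers with probability at most $1/2$. Conditioning on $D$ and using
successive intervals of length $n^2/\lambda$, we get
\begin{equation}\label{conf}
\PP\{0\le G<n\text{ on }[0,t]\}\le2^{-\lfloor\lambda t/n^2\rfloor}.
\end{equation}
Start the saturated system from $0$, and call its losses and fictitious
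starts \emph{boundary events}. In the same way, given $D$ and the past, an
interval of length $u=(n+1)^2/\lambda$ contains a boundary event with
probability at least $1/2$. The long-run mean rate of losses is
$\lambda q$. Since $Q^*$ is bounded, that of fictitious starts is
$\lambda q+m-\lambda$. Hence
\begin{equation}\label{bal}
2q+\frac{1-\varrho}{\varrho}\ge\frac1{2(n+1)^2}.
\end{equation}

Let $Q^\infty$ be $G$ reflected at $0$ only, and put $W=Q^\infty-Q^*\ge0$.
The process $W$ rises by one at each loss, falls by one at each fictitious
start at which it is positive, and is otherwise constant. So the number of
boundary events that find $W>0$ is at most twice the number of losses. For
every integer $K$ this gives
\[
\frac12\sum_{j=0}^{K-1}\PP\{W(ju)>0\}\le2\lambda Kuq .
\]
By time reversal and Lemma \ref{l2},
\[
\PP\Big\{\max_{s\le t}G(s)\ge n\Big\}=\PP\{Q^\infty(t)\ge n\}
\le\PP\{W(t)>0\}+q .
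\]
The left side increases to a limit which is at least $w$. Averaging over
$t=ju$ yields $w\le(4(n+1)^2+1)q$, and the first half of \eqref{r3}
follows.

For the second half put $y=\log(4/q)$, $t_0=q/(4\lambda)$,
$t_1=3n^2y/\lambda$ and $K=6n^2y$. By \eqref{conf} and (A3), each of the
events
\[
\{A(t_0)>0\},\qquad\{A(t_1)>K\},\qquad\{0\le G<n\text{ on }[0,t_1]\}
\]
has probability at most $q/4$. So with probability at least $q/4$ the
process $G$ jumps from $n-1$ to $n$ at some $s\in(t_0,t_1]$ with
$A(s)\le K$. We bound this probability by the mean number of such jumps,
using $\lambda\PP\{A(s)=j-1\}=(j/s)\PP\{A(s)=j\}$:
\[
\frac q4\le\int_{t_0}^{t_1}\EE[A(s);\,G(s)=n,\ A(s)\le K]\,\frac{ds}s
\le Kw\log\frac{t_1}{t_0}.
\]
Since $\log(t_1/t_0)=y+\log(3n^2y)\le3ny$, this proves \eqref{r3}.

\section{\bf The proof of \eqref{r2}}
\noindent
Let $(t_i)_{i\in\mathbb Z}$ be the ordered points of a Poisson process of
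rate $\lambda$ on the line, with independent marks $S_i$ distributed as
$F$. They define a stationary $M/GI/\infty$ system. Let $Y(t)$ be its
collection of residual service times, and put
\[
\sigma=\inf\{t\ge0:|Y(t)|\le m\}.
\]

\begin{lem}\label{l4}
Let $\varrho\le1$ and $H\ge12n^2\Lambda$. Then
\[
\PP\{|Y|\ge m\text{ on }[0,H/\lambda]\}
\le3H\,\frac{m+1}{m+1-\lambda}\,Bq .
\]
\end{lem}

\begin{proof}
Put $t=H/\lambda$. Start an infinite-server system with $i$ customers whose
residual times are independent with distribution $F_e$. Let $g_i$ be the
probability that it holds at least $i$ customers throughout $[0,t/2]$.
This event says that the initial customers who have left never outnumber
the new customers present. Hence $g_i$ is nonincreasing in $i$.

For $i=m$, the $m$-server queue with the same customers and unlimited
waiting room holds at least as many customers as the infinite-server
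system. Until one of its servers becomes idle, its content is distributed
as $m+G$. So by \eqref{conf},
\[
g_m\le\PP\{G\ge0\text{ on }[0,t/2]\}
\le q+2^{-\lfloor6\Lambda\rfloor}\le2q .
\]

Suppose that the minimum of $|Y|$ on $[0,t]$ equals $i$. By reversibility,
at the cost of a factor $2$ we may assume that it is attained in
$[0,t/2]$. It is first attained either at time $0$ or at a departure that
leaves $i$ customers, and $|Y|\ge i$ for the next $t/2$ units of time. By
(A1) and (A2), the minimum thus equals $i$ with probability at most
$2(1+\lambda t/2)\nu_ig_i$. Sum over $i\ge m$, and use $2(2+H)\le3H$ and
$\nu_{m+j}\le B(\lambda/(m+1))^j$.
\end{proof}

For $0<T_0<T$ define
\begin{equation}\label{ell}
\ell=\EE\big[L_{T-\sigma}(Y(\sigma),0);\ \sigma\le T_0\big].
\end{equation}
This is the mean loss of a queue that takes over the state of the
infinite-server system at time $\sigma$. The next lemma is the main step.

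\begin{lem}\label{l5}
Let $0<\varepsilon\le1$, $0<T_0<T_1<T$ and
$h=\lambda(T_1-T_0)\ge2n^2/\varepsilon$. Then
\[
p\le\frac{e^\varepsilon\ell}{\lambda(T-T_1)}+\PP\{\sigma>T_0\}
+\exp\Big(-\frac{\varepsilon^2h}{12n^2}\Big).
\]
\end{lem}

\begin{proof}
\emph{The first queue.} It starts empty at time $-u$ and has arrival
epochs $t_i$. Customers with $t_i\le-u$ are regarded as leaving at once.
Up to time $T_1$ we use two conventions:
\begin{itemize}
\item customer $i$ has service time $S_{i+n}$;
\item an arrival that finds $n$ customers waiting is admitted, and the
customer at the head of the line is lost in its place.
\end{itemize}
After $T_1$ the ordinary rule applies, and admitted customers take the
subsequent marks in order. A service time has no influence until that
service starts. So the state and the number of losses have the same law as
in the ordinary queue. By (A4), the mean loss in $(T_1,T]$ tends to
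$\lambda p(T-T_1)$ as $u\to\infty$.

If $t_{i+n}\le T_1$, customer $i$ has left the line by time $t_{i+n}$,
either for service or as a loss. Therefore
\begin{equation}\label{shift}
\text{customer $i$ leaves the system no later than }t_{i+n}+S_{i+n}.
\end{equation}

\emph{The second queue.} Suppose $\sigma\le T_0$, and let $t_k$ be the last
arrival epoch up to $\sigma$. The second queue is an ordinary one, started
at time $\sigma$ from $(Y(\sigma),0)$. It receives the arrivals
$t_i>\sigma$, and $n$ additional arrivals placed independently and
uniformly in $(T_0,T_1]$. Its $j$th admitted customer has service time
$S_{k+j}$. Denote the admission, start and departure times of this
customer by $e_j'$, $b_j'$ and $d_j'$.

\emph{Comparison.} In the first queue, regard the customers $i\le k-n$ as
initial. By \eqref{shift}, those present after $\sigma$ correspond to
distinct members of $Y(\sigma)$ that leave no earlier. Renumber the other
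admitted customers $1,2,\dots$, starting from $i=k-n+1$. The $j$th of them
also has service time $S_{k+j}$. Let $e_j$ and $d_j$ be the times at which
it enters and leaves the system. We show by induction that
\[
e_j\le e_j',\qquad d_j\le d_j' .
\]

By any time $t\in[\sigma,T_1]$, the first queue has admitted $n$ renumbered
customers and all arrivals in $(\sigma,t]$. This is at least the number
offered to the second queue. So $e_j\le e_j'$ if either time is at most
$T_1$. Otherwise $e_j'$ is a common arrival epoch, later than $T_1$ and
$e_{j-1}$. At that epoch fewer than $m+n$ predecessors of $j$ remain in the
second queue, and hence, by induction, in the first. Again $e_j\le e_j'$.
Similarly, at time $b_j'$ fewer than $m$ predecessors remain in the first
queue, so customer $j$ is no longer waiting there. Thus $d_j\le d_j'$.

By time $T$ both queues have been offered the same number of noninitial
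customers, and the first has refused admission only after $T_1$. Hence
\begin{equation}\label{key}
\text{losses of the first in }(T_1,T]\ \le\
\text{losses of the second in }(\sigma,T].
\end{equation}

\emph{Removing the additional arrivals.} The time $\sigma$ is a stopping
time of the marked Poisson process. Given the past at $\sigma$, the later
epochs are Poisson, and $S_{k+1},S_{k+2},\dots$ form an independent sample
from $F$. Let $\xi$ be the number of arrivals to the second queue in
$(T_0,T_1]$. With respect to the Poisson law, the input of the second queue
has density
\[
\xi(\xi-1)\cdots(\xi-n+1)/h^n .
\]
This is at most $e^\varepsilon$ when $\xi\le h(1+\varepsilon/n)$. On the
event $\{\sigma\le T_0,\ \xi\le h(1+\varepsilon/n)\}$, the right side of
\eqref{key} therefore contributes at most $e^\varepsilon\ell$ to the mean.

The variable $\xi-n$ is Poisson with mean $h$, and
$n\le h\varepsilon/(2n)$. By (A3), the complementary event has probability
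at most $\PP\{\sigma>T_0\}+\exp(-\varepsilon^2h/(12n^2))$. On it we bound
the losses of the first queue by the number of arrivals in $(T_1,T]$, which
is independent of that event. It remains to let $u\to\infty$.
\end{proof}

We now prove \eqref{r2}. If $(1-\varrho)/\varrho\le1/(4(n+1)^2)$, then
\eqref{bal} gives $q\ge1/(8(n+1)^2)$, so $p\le B\le32n^2Bq$.

Otherwise $\varrho<1$ and
\[
\frac{m+1}{m+1-\lambda}\le\frac1{1-\varrho}\le1+4(n+1)^2\le17n^2 .
\]
Take $H=12n^2\Lambda$, $T_0=H/\lambda$, $T_1=2T_0$, $T=3T_0$ and
$\varepsilon=1$. By (A1), the event $\sigma=0$ contributes at most
$L_T(\Erl)$ to $\ell$. If $\sigma>0$, then $\sigma$ is a departure epoch
that leaves $m$ customers. Using (A2), Lemma \ref{l3} and \eqref{Leq}, we
obtain
\[
\ell\le L_T(\Erl)+\lambda T_0\nu_mL_T(\eq,0)
\le\big(3H+\tfrac92H^2+3H^2\big)Bq .
\]
Lemmas \ref{l4} and \ref{l5} now give
\[
\frac p{Bq}\le e\big(3+\tfrac{15}2H\big)+51n^2H+1
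\le73n^2H\le900n^4\Lambda .
\]
This completes the proof of Theorem \ref{t1}.

\section{\bf The proof of Theorem \ref{t2}}
\noindent
It suffices to achieve relative error $7\varepsilon$ for
$\varepsilon\le1/10$. Below, ``polynomial'' means bounded by a polynomial
in the five quantities of the theorem. In Steps 1--4 we assume
$\varrho\le1$.

\subsection*{Step 1. Reduction to a polynomial horizon}
Since $\EE D(t)=mt$,
\begin{equation}\label{D0}
\PP\{D(t)=0\}\ge1/2\qquad\text{for }t\le1/(2m).
\end{equation}
This gives $q\ge\frac14(\varrho/(2n))^n$. Also
$B\ge\nu_m\ge(\varrho/e)^m$. Hence
\[
\Lambda\le\bar\Lambda:=3+m+(m+n)\log(2n/\varrho).
\]
Define successively
\begin{gather*}
H=12n^2\bar\Lambda,\qquad\Gamma=3H(m+1),\qquad
J=\lceil\log_2(2\Gamma/\varepsilon)\rceil,\\
x=\max\{H/\lambda,\ (mJ\Gamma M/\varepsilon)^{1/\gamma}\},\qquad
h=12n^2\varepsilon^{-2}(\bar\Lambda+\log(1/\varepsilon)),\\
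T_0=2Jx,\qquad T_1=T_0+h/\lambda,\qquad
T=\varepsilon^{-1}\max\{T_1,\ \lambda x(x+T_0)\}.
\end{gather*}
All these numbers are polynomial, and
\begin{equation}\label{eta}
\eta:=m\,\EE[S;S>x]\le\varepsilon/(J\Gamma).
\end{equation}
We claim that the quantity \eqref{ell} satisfies
\begin{equation}\label{hor}
(1-5\varepsilon)p\le\frac{\ell}{\lambda T}\le(1+2\varepsilon)p .
\end{equation}

For the first inequality we bound $\PP\{\sigma>T_0\}$. Consider the blocks
$[2jx,2jx+H/\lambda]$, $0\le j<J$. Let $g$ be the probability that
$|Y|\ge m$ on the first block. Then $g\le\Gamma p$ by Lemma \ref{l4} and
\eqref{r1}. Call a customer of $Y$ a \emph{bridge} if it is present in two
blocks. A bridge covers a gap of length at least $x$, so the mean number of
bridges is at most $J\eta$.

Suppose $\sigma>T_0$. If there is a bridge, then after its deletion at
least $m$ customers remain throughout the first block. By (A2) this case
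has probability at most $J\eta g$. If there is none, the customers that are
not bridges number more than $m$ on every block. These $J$ events are
independent, and each has probability at most $\min(g,1/2)$ by (A3). Thus
\[
\PP\{\sigma>T_0\}\le(J\eta+2^{1-J})g\le2\varepsilon p .
\]
The last term in Lemma \ref{l5} is at most $\varepsilon p$. So
$(1-3\varepsilon)p\le e^\varepsilon\ell/((1-\varepsilon)\lambda T)$, which
gives the first inequality in \eqref{hor}.

For the second, take the stationary queue in which the customer arriving at
$t_i$ has service time $S_i$. Split $Y(\sigma)$ into the set $R$ of
customers admitted by this queue and the set $R'$ of those it lost. After
time $\sigma$, give admitted customers the terms of a new independent
sample from $F$, in order. This does not change the law of the queue.
Members of $R$ leave the queue no earlier than they leave $Y$. So its
treatment of arrivals after $\sigma$ is feasible for the initial set $R$,
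and Lemma \ref{l1} gives
\[
\EE[L_{T-\sigma}(R,0);\ \sigma\le T_0]\le\lambda pT .
\]

It remains to restore $R'$, on the event $\sigma\le T_0$. Lost customers
arrive at rate $\lambda p$, and a customer's mark is independent of its
being lost. The probability that $R'$ contains a customer with mark at most
$x$ is therefore at most $\lambda p(x+T_0)$. The probability that it
contains one with a larger mark is at most
\[
\lambda p\big(\EE[S;S>x]+T_0\PP\{S>x\}\big)\le(1+2J)\eta p\le\varepsilon p .
\]
In the latter case we bound the mean loss by $\lambda T$. Otherwise $R'$
adds at most $\lambda x$ to it, by \eqref{mono}. Hence
\[
\ell\le\lambda pT+\lambda x\cdot\lambda p(x+T_0)+\varepsilon p\lambda T
\le(1+2\varepsilon)\lambda pT ,
\]
and \eqref{hor} is proved.

\subsection*{Step 2. Extraction of Erlang's factor}
If $\sigma>0$, we decompose \eqref{ell} according to the departure epoch
$t=\sigma$. If $\sigma=0$, the queue may be taken equal to $Y$ until the
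first arrival that finds $m$ customers, and we decompose according to the
epoch $t$ of that arrival. By (A1) and (A2),
\begin{equation}\label{palm}
\frac{\ell}{\lambda T}=\nu_m\,\EE[\chi_0Z_0+\chi_1Z_1],
\end{equation}
where the variables are as follows. The time $t$ is uniform on $(0,T)$.
Independently, $R$ consists of $m$ independent variables with distribution
$F_e$. For $k=0,1$, $Z_k$ is the number of losses during $T-t$ units of
time in a queue started from $(R,k)$.

The indicators $\chi_k$ depend on the past of $Y$ given $Y(t)=R$, which is
generated independently of the future. A customer with residual time $r$
receives a total length distributed as $S$ given $S>r$. The customers that
depart in $(0,t)$ have Poisson departure epochs of rate $\lambda$ and
independent lengths from $F$. We put $\chi_1=1$ if $|Y|\le m$ on $[0,t)$.
We put $\chi_0=1$ if $t\le T_0$ and $|Y|>m$ on $[0,t)$ after the addition
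of one more customer, who departs at $t$ and has length drawn from $F$.

Let $\omega$ consist of $A,N_1,\dots,N_m$ on $[0,T]$ together with the
first epoch of each $N_i$ after $T$. Take $R$ to be the first epochs of the
$N_i$. Construct $Z_k$ from the saturated system as in \eqref{sat}, drawing
further service times independently when those supplied by $\omega$ are
exhausted. If $Z_0+Z_1>0$, then a saturated system started from $0$ or $1$
has a loss. Consequently
\begin{equation}\label{rise}
G(v)-G(s)\ge n\quad\text{for some }0\le s<v\le T .
\end{equation}

Put $K=\lceil2\lambda T\rceil$ and
$Z=(\chi_0Z_0+\chi_1Z_1)\mathbf 1\{A(T)\le K\}$, so that $Z\le2K$. By (A3),
this truncation lowers \eqref{palm} by at most
\[
2\lambda Te^{-\lambda T/3}\le e^{-\lambda T/12}\le\varepsilon p ,
\]
where we used $\lambda T\ge h$. Hence
\begin{equation}\label{bias}
|\nu_m\EE Z-p|\le6\varepsilon p .
\end{equation}

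\subsection*{Step 3. A cover of the rare event}
We use rounding and dynamic programming, in the spirit of Dyer \cite{Dyer}.
Let $\delta$ be the largest number not exceeding $1/(4m(K+3)^2)$ for which
$T/\delta$ is an integer. Fix integers $0\le i<j\le T/\delta$, and put
$u=(j-i)\delta$ and $A_{ij}=A(j\delta)-A(i\delta)$.

For each server, list the successive gaps between time $(i+1)\delta$ and
the following renewal epochs. Round each gap up to a multiple of $\delta$,
and count the partial sums of rounded gaps that do not exceed $u-2\delta$.
Let $D_{ij}$ be the total count over all servers. It is at most the number
of completions in $((i+1)\delta,(j-1)\delta]$. So the events
\[
E_{ij}=\{n+D_{ij}\le A_{ij}\le K\}
\]
cover the intersection of \eqref{rise} with $\{A(T)\le K\}$. We claim that
\begin{equation}\label{cover}
\PP(E_{ij})\le ew .
\end{equation}

If $u\le1/(2m)$, then $\PP(E_{ij})\le\PP\{A(u)\ge n\}\le2w$ by \eqref{D0}.
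Otherwise $u'=u-(K+3)\delta\ge1/(4m)$. Rounding changes each of the first
$K+1$ partial sums by at most $(K+1)\delta$. Hence, on $E_{ij}$, there are
at most $D_{ij}$ completions in the $u'$ units of time after
$(i+1)\delta$. For $a\le K$ we also have
\[
\PP\{A(u)=a\}\le(u/u')^K\PP\{A(u')=a\}\le e\,\PP\{A(u')=a\}.
\]
Thus $\PP(E_{ij})\le e\,\PP\{G(u')\ge n\}$, which proves \eqref{cover}.

The rounded gaps are independent, and their laws are obtained from $F_e$
and $F$ on the grid. Values above $T$ may be merged into one. At most $K+1$
convolutions on the grid give the probabilities of the counts $0,\dots,K$
for one server. Then $m$ convolutions give those of $D_{ij}$, and hence
$\PP(E_{ij})$.

The same tables allow us to sample $\omega$ given $E_{ij}$. First draw
$A_{ij}$, the counts of the servers, and the rounded gaps that determine
these counts. Next draw the exact gaps within their cells by the quantile
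functions, and place the $A_{ij}$ arrivals uniformly. The remaining
arrivals and later gaps have their unconditional laws. A renewal interval
covering $(i+1)\delta$ with residual $r$ is distributed as $S$ given $S>r$,
and earlier intervals are independent with distribution $F$. By Wald's
identity and \eqref{eta}, the mean number of these further intervals per
server and direction is at most $2T/\EE\min(S,T)\le4T$. So the expected
cost is polynomial.

\subsection*{Step 4. The estimator}
We apply the method of Karp, Luby and Madras \cite{KLM} for unions. Put
$\Theta=\sum_{i<j}\PP(E_{ij})$. Choose $(i,j)$ with probability
$\PP(E_{ij})/\Theta$, and draw $\omega$ given $E_{ij}$. Count the number
$c(\omega)\ge1$ of events of the cover that contain $\omega$. Generate $Z$
from $\omega$ as in Step 2, and set
\[
X=\nu_m\Theta Z/c(\omega).
\]
The expected cost of one copy of $X$ is polynomial.

The sampled $\omega$ has density $c/\Theta$ with respect to its original
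law, and $Z=0$ where $c=0$. So $\EE X=\nu_m\EE Z$, where $\EE Z$ refers to
the original law. By \eqref{cover}, \eqref{r3} and \eqref{r1},
\[
0\le X\le2eK(T/\delta)^2Bw\le Vp,\qquad V=10e(n+1)^2K(T/\delta)^2 .
\]
Therefore $\operatorname{Var}X\le Vp\,\EE X\le2Vp^2$, and $V$ is
polynomial. By Chebyshev's inequality and \eqref{bias}, the average of
$\lceil8V/\varepsilon^2\rceil$ independent copies of $X$ is within
$7\varepsilon p$ of $p$ with probability at least $3/4$.

\subsection*{Step 5. The case $\varrho>1$}
The throughput is at most $m$, so $p\ge1-1/\varrho$. If
$\varrho\ge1/\varepsilon$, return $1$. Otherwise $\lambda$ is polynomial.
Since $B\ge1/(m+1)$, relations \eqref{r1} and \eqref{bal} give
\[
p\ge p_0:=\frac1{4(m+1)(n+1)^2}.
\]
Now take $x=(\lambda M/(\varepsilon p_0))^{1/\gamma}$ and
$\lambda T=(\lambda x+n)/(\varepsilon p_0)$. Services start at rate at most
$\lambda$. So in the stationary state some residual time exceeds $x$ with
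probability at most $\lambda\EE(S-x)^+\le\varepsilon p_0$. Averaging
\eqref{mono} over this state, with $R=\varnothing$, yields
\[
0\le p-\frac{L_T(\varnothing,0)}{\lambda T}\le2\varepsilon p_0 .
\]
Simulate the initially empty queue on $[0,T]$ and divide its number of
losses by $\lambda T$. This variable has second moment at most $2$, so the
average of $\lceil8/(\varepsilon p_0)^2\rceil$ copies has the required
accuracy. Theorem \ref{t2} is proved.

\section{\bf Examples}
\noindent
For exponential service,
\[
q=\frac{\varrho^n}{1+\varrho+\dots+\varrho^n},\qquad
p=\frac{B\varrho^n}{1+B(\varrho+\dots+\varrho^n)}.
\]
Here $q$ does not depend on $m$, as with the conditional loss probability
in \cite{Abr}. At $\varrho=1$ the ratio $p/(Bq)$ equals $(n+1)/(1+nB)$. For
$m=n^2$ this is of order $n$, while $\Lambda=O(\log n)$. So $n^4$ in
\eqref{r2} cannot be replaced by a power of $n$ smaller than one.

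Next fix any $F$ with mean one, $\varrho<1$ and $\kappa>0$, and let
$n=\lceil\kappa m\rceil$. Then
\begin{equation}\label{ld}
\lim_{m\to\infty}-\frac{\log p}{m}=\varrho-1-\log\varrho+\inf_{t>0}I_t,
\end{equation}
where
\[
I_t=\sup_{\theta\ge0}\big\{\theta\kappa-\varrho t(e^\theta-1)
-\log\EE e^{-\theta N_1(t)}\big\}.
\]
Indeed, $G(t)$ is a sum of $m$ independent copies of a variable that has
negative mean and is unbounded above. Chernoff's bound gives
$w\le\exp(-m\inf_tI_t)$, and Cram\'er's theorem gives
$\liminf m^{-1}\log w\ge-I_t>-\infty$ for each $t$. By Stirling's formula,
$-m^{-1}\log B\to\varrho-1-\log\varrho$. Hence $\Lambda=O(m)$ by
\eqref{r3}, and Theorem \ref{t1} gives \eqref{ld}.

The variable $N_1(t)$ is integer valued with mean $t$. For constant service
times it is concentrated on the integers adjacent to $t$, which minimizes
$\EE e^{-\theta N_1(t)}$ by convexity. So constant service gives the
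largest exponent in \eqref{ld}.

\section*{\bf APPENDIX}
\noindent
We collect the standard facts used above.

\medskip\noindent
\textbf{(A1)} In the stationary $M/GI/\infty$ system, $|Y(t)|=i$ with
probability $\nu_i$. Given this event, the residual times are independent
with distribution $F_e$. The process $|Y|$ is reversible, because the
Poisson process of service intervals is invariant under reflection. The
stationary state of the $M/GI/m/0$ system has the law of $Y(0)$ given
$|Y(0)|\le m$ (Sevastyanov \cite{Sev}).

\medskip\noindent
\textbf{(A2)} (Mecke's formula, see \cite{LP}.) If $\Pi$ is a Poisson
process with intensity measure $\alpha$ and $f\ge0$, then
\[
\EE\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\EE f(z,\Pi)\,\alpha(dz).
\]
In particular, arrivals to $Y$ that find $i$ customers, and departures that
leave $i$ customers, have intensity $\lambda\nu_i$. At these epochs the $i$
residual times are independent with distribution $F_e$.

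\medskip\noindent
\textbf{(A3)} If $\xi$ is Poisson with mean $h$, then
$\max_j\PP\{\xi=j\}\le(2eh)^{-1/2}$, and
$\PP\{\xi\ge(1+u)h\}\le e^{-u^2h/3}$ for $0<u\le1$. Also
$\PP\{\xi>m\}\le1/2$ for every integer $m\ge h$.

\medskip\noindent
\textbf{(A4)} The $M/GI/m/n$ queue regenerates when it empties. Services
start at long-run rate at most $\lambda$. So, from any initial state and
for large $x$, all residual times are below $x$ during a positive fraction
of time. From such states the queue empties within a bounded time with
probability bounded below. Hence it empties almost surely, and its cycles
have finite mean. Each cycle contains an exponential idle period. The limit
theorems for regenerative processes \cite[Chapter VI]{Asm} now give a
stationary version, and show that the probability of a full system
converges to $p$ from any initial law.

\begin{thebibliography}{99}

\bibitem{Abr} V. M. Abramov, Asymptotic analysis of loss probabilities in
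$GI/M/m/n$ queueing systems as $n$ increases to infinity, \emph{Qual.
Technol. Quant. Manag.} 4 (2007), 379--393.

\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed.,
Springer, 2003.

\bibitem{BL} J. Blanchet and H. Lam, Rare-event simulation for many-server
queues, \emph{Math. Oper. Res.} 39 (2014), 1142--1178.

\bibitem{Choi} B. D. Choi, B. Kim, J. Kim and I.-S. Wee, Exact convergence
rate for the distributions of $GI/M/c/K$ queue as $K$ tends to infinity,
\emph{Queueing Syst.} 44 (2003), 125--136.

\bibitem{vD} N. M. van Dijk and M. L. Puterman, Perturbation theory for
Markov reward processes with applications to queueing systems, \emph{Adv.
Appl. Probab.} 20 (1988), 79--98.

\bibitem{Dyer} M. Dyer, Approximate counting by dynamic programming,
\emph{Proc. 35th ACM Symposium on Theory of Computing} (2003), 693--699.

\bibitem{FK} S. Foss and D. Korshunov, On large delays in multi-server
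queues with heavy tails, \emph{Math. Oper. Res.} 37 (2012), 201--218.

\bibitem{GG} D. Gamarnik and D. A. Goldberg, Steady-state $GI/GI/n$ queue
in the Halfin--Whitt regime, \emph{Ann. Appl. Probab.} 23 (2013),
2382--2419.

\bibitem{Hong} Y. Hong, An interpretable universal bound for multiserver
queues via a leave-one-out technique, arXiv:2510.11015.

\bibitem{KLM} R. M. Karp, M. Luby and N. Madras, Monte-Carlo approximation
algorithms for enumeration problems, \emph{J. Algorithms} 10 (1989),
429--448.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson
Process}, Cambridge University Press, 2017.

\bibitem{LG} Y. Li and D. A. Goldberg, Simple and explicit bounds for
multiserver queues with $1/(1-\rho)$ scaling, \emph{Math. Oper. Res.} 50
(2025).

\bibitem{MSY} M. Miyazawa, Y. Sakuma and S. Yamaguchi, Asymptotic behaviors
of the loss probability for a finite buffer queue with QBD structure,
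\emph{Stoch. Models} 23 (2007), 79--95.

\bibitem{Puh} A. A. Puhalskii, Moderate deviations of many-server queues,
idempotent processes and quasipotentials, arXiv:2503.20494.

\bibitem{Sad} J. S. Sadowsky, Large deviations theory and efficient
simulation of excessive backlogs in a $GI/GI/m$ queue, \emph{IEEE Trans.
Automat. Control} 36 (1991), 1383--1394.

\bibitem{SS} J. S. Sadowsky and W. Szpankowski, The probability of large
queue lengths and waiting times in a heterogeneous multiserver queue I:
tight limits, \emph{Adv. Appl. Probab.} 27 (1995), 532--566.

\bibitem{Sev} B. A. Sevastyanov, An ergodic theorem for Markov processes
and its application to telephone systems with refusals, \emph{Theory
Probab. Appl.} 2 (1957), 104--112.

\bibitem{Sieg} D. Siegmund, The equivalence of absorbing and reflecting
barrier problems for stochastically monotone Markov processes, \emph{Ann.
Probab.} 4 (1976), 914--924.

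\bibitem{Son} D. Sonderman, Comparing multi-server queues with finite
waiting rooms, I: same number of servers, \emph{Adv. Appl. Probab.} 11
(1979), 439--447.

\bibitem{Tijms} H. C. Tijms, Heuristics for finite-buffer queues,
\emph{Probab. Engrg. Inform. Sci.} 6 (1992), 277--285.

\bibitem{Whitt} W. Whitt, A diffusion approximation for the $G/GI/n/m$
queue, \emph{Oper. Res.} 52 (2004), 922--941.

\end{thebibliography}

\end{document}
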